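# A Seeded Homotopy Method for Global Minima of Regression with Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex constraints can make a linear model choose a few representatives from a few groups of variables. Wauthier and Donnelly proved that their homotopy method, RepLasso, finds the global minima of such a problem if these are unique, stay on one weighted $\ell_1$ ball and have nested supports. We give an algorithm that needs none of these assumptions and can follow the global minima across jumps. It recovers every continuous piece of the global path that contains the origin or one sparse, stable seed point. A seed with stability constant $\epsilon$ is found by logarithmically many convex programs whenever $\epsilon<\kappa$, where $\kappa$ is a sparse eigenvalue *between* groups. This threshold is sharp, as the problem is NP-hard for every $\kappa\in(0,1)$ and $\epsilon>\kappa$. For Gaussian designs we deduce global optimality and signed support recovery under arbitrarily strong correlation within groups. On one family of designs $O(k\log k)$ samples suffice, while the Lasso and RepLasso need order $k^2\log k$.

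## 1 Introduction

Consider the linear model
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),$$
with an $n\times p$ design $X$ and $\sigma>0$. Let $\mathcal G$ partition the variables into groups of size at least two. Give each group a parameter $\theta_G\ge0$, and put $\delta_G=\theta_G/(|G|-1)$. Write $|\beta_G|_{(l)}$ for the $l$-th largest magnitude in group $G$. Wauthier and Donnelly [1] study
$$\min_\beta\ \frac1{2n}\|y-X\beta\|_2^2\quad\text{s.t.}\quad \Omega(\beta):=\sum_{G\in\mathcal G}\sum_{l=1}^{|G|}\big(1+(l-1)\delta_G\big)|\beta_G|_{(l)}\le\tau. \tag{P1}$$
The range of interest is $\tau<\tau_{\max}$, the least value of $\Omega$ at an unconstrained least squares solution.

Their Theorem 1 states that, for absolutely continuous $X$, RepLasso almost surely produces the global minima of (P1) under the following assumption.

- **A0:** For all $\tau\in(0,\tau_{\max})$ the solution is unique and lies in a weighted $\ell_1$ ball of radius $\tau$, whose weights come from one fixed ranking of each group. The supports of the solutions increase with $\tau$.

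Their Theorems 2 and 3 show that, with at most one relevant variable per group, RepLasso recovers the support whenever the Lasso path does.

A0 rules out any change of a group's representative along the path. Yet when the variables in a group are strongly correlated, the first one selected is often wrong, and the global minimum may later jump to the right one. This paper treats that situation.

1. Theorem 1 replaces A0 by a condition at a single point of each continuous piece of the path. In particular, uniqueness alone suffices for the whole path.
2. Theorem 2 shows that the threshold in this condition cannot be raised unless P = NP.
3. Theorems 3 and 4 give support recovery in regimes where the Lasso, RepLasso and A0 all provably fail.

Section 2 discusses earlier work and Section 3 sets out the assumptions. Section 4 contains the algorithm and the main theorem. Section 5 compares the method with RepLasso and the Lasso, Section 6 works through examples, and Section 7 concludes. The remaining proofs appear in full in the Supplementary Material.

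## 2 Related Research

RepLasso extends the Lasso homotopy [2, 3], and we know of no later guarantee for the global path of (P1). Within one group, $\Omega$ is a nonconvex sorted $\ell_1$ penalty, for which Huang, Shi and Yan [4] give locally convergent methods. The theory of nonconvex regularizers in [5, 6] uses restricted strong convexity and a penalty that becomes convex when a quadratic is added. Neither is available here, because $\Omega$ has concave kinks and columns within a group may be nearly identical.

Our convex surrogate is built from a perspective relaxation [7, 8]. Such relaxations subtract a diagonal matrix from $X^\top X$, so they generally require $n\ge p$ or a ridge term [7]. We avoid this by solving a sequence of localized relaxations. Our notion of stability adapts the $L$-stationarity of Beck and Eldar [9]. The closest optimality results are due to Carlsson, Gerosa and Olsson [10], who treat cardinality penalties under a lower sparse eigenvalue bound. They certify sparse stationary points that have a margin, and for fixed cardinality they exclude other local minima when the eigenvalue is large enough. We compute the stable point for any positive eigenvalue, and need the bound only between groups.

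For correlated designs, Bühlmann et al. [11] orthonormalize clusters and run a group Lasso, with bounds that grow with cluster size. Vats and Baraniuk [12] swap variables greedily. Kelner et al. [13] handle a few outlying eigenvalues, and Chandrasekaran et al. [14] handle random supports. Our design condition allows a small eigenvalue in every group and any fixed support. Repeatedly solving an $\ell_1$-type program over a dictionary adapted to the design is an idea found in [13]. We also use Maurey's sampling argument as in Oliveira [15], and the Gaussian conditioning argument of Wainwright [16].

## 3 Structured Nonconvex Problems

For $u,u'\in\mathbb R^n$ let $\langle u,u'\rangle=u^\top u'/n$ and $\|u\|^2=\langle u,u\rangle$. Let $S(\beta)$ be the support of $\beta$, and let $\beta_G\in\mathbb R^p$ be $\beta$ with the entries outside $G$ set to zero. Define
$$L(\beta)=\tfrac12\|y-X\beta\|^2,\qquad c_j(\beta)=\langle X_j,y-X\beta\rangle,\qquad F_\lambda=L+\lambda\Omega .$$
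A minimizer $\beta$ of $F_\lambda$ solves (P1) at $\tau=\Omega(\beta)$.

Rank each group and give its $l$-th variable the weight $1+(l-1)\delta_G$. Let $\mathcal S$ be the set of weight vectors obtained in this way. We say that $s\in\mathcal S$ *sorts* $\beta$ if it comes from a ranking by nonincreasing $|\beta_j|$. By rearrangement [1, Proposition 1],
$$\Omega(\beta)=\min_{s\in\mathcal S}\sum_js_j|\beta_j|, \tag{1}$$
and every $s$ that sorts $\beta$ attains the minimum. Replacing $\Omega$ by $\sum_js_j|\beta_j|$ gives the *$s$-weighted Lasso*.

For $j\in G$ put $s_j(\beta)=1+\delta_G\,|\{l\in G:|\beta_l|>|\beta_j|\}|$. Call $\beta\neq0$ *stationary with multiplier* $\lambda>0$ if its nonzero magnitudes are distinct within each group with $\delta_G>0$, and
$$c_j(\beta)=\lambda s_j(\beta)\operatorname{sgn}\beta_j\ \text{ if }\beta_j\ne0,\qquad |c_j(\beta)|\le\lambda s_j(\beta)\ \text{ if }\beta_j=0. \tag{2}$$
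The origin counts as stationary, with multiplier $\|c(0)\|_\infty$.

**Proposition 1 (Stationarity).** *For $0\le\tau<\tau_{\max}$, every global minimum of (P1) is stationary and has $\Omega(\beta)=\tau$. Along a continuous path of global minima the multiplier is continuous, also at $\tau=0$.*

**Proposition 2 (General Position).** *Suppose $(X,y)$ has a joint density. With probability 1 the following holds for all $\lambda>0$, $\beta$ and $E\supseteq S(\beta)$. If $|c_j(\beta)|/\lambda$ is one of the possible weights for every $j\in E$, then $X_E$ has full column rank and $|E\setminus S(\beta)|\le1$. In particular, each $s$-weighted Lasso with $s\in\mathcal S$ and $\lambda>0$ has a unique solution.*

A joint density exists whenever $X$ is absolutely continuous, as assumed in [1].

**Replacing A0.** Define $\|v\|_{\mathcal G}^2=\sum_G\|Xv_G\|^2$. Our design assumption has parameters $\kappa\in(0,1]$ and $m$.

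- **B1:** $\|Xv\|^2\ge\kappa\|v\|_{\mathcal G}^2$ for every $v$ with at most $m$ nonzero entries.

B1 restricts only the dependence between groups. Mutually orthogonal groups satisfy it with $\kappa=1$, whatever their internal correlations.

Call $\beta$ *$(k,r)$-sparse* if it is nonzero in at most $k$ groups and has at most $r$ nonzero entries in each. For a stationary $\beta$ put $\phi(u)=c(\beta)^\top u-\lambda\Omega(u)$. By (2), $\phi(\beta_G)=0$ for every $G$. Expanding $L$ therefore gives, for all $\beta'$,
$$F_\lambda(\beta')-F_\lambda(\beta)=\tfrac12\|X(\beta'-\beta)\|^2-\sum_G\phi(\beta'_G). \tag{3}$$
A $(k,r)$-sparse stationary point is *$\epsilon$-stable* if
$$\phi(u)\le\frac\epsilon2\|X(u-\beta_G)\|^2 \tag{4}$$
for every group $G$ and every $u$ supported on at most $r$ variables of $G$.

Two more quantities will enter the running time, only through their logarithms. Let $h$ be the smallest nonzero difference $\big||\beta_j|-|\beta_l|\big|$ within a group. Let $\varsigma$ be the minimum of $\|Xu\|/\|u\|_2$ over nonzero $u$ supported on at most $2r$ variables of one group. We assume $\varsigma>0$, which is almost sure when $X$ has a density and $n\ge2r$.

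**Proposition 3 (Sources of Stability).** *Let $\beta$ be $(k,r)$-sparse and stationary with multiplier $\lambda$.*

*(a) If $\beta$ solves the ordinary Lasso at $\lambda$, it is $0$-stable.*

*(b) If $\beta$ minimizes $F_\lambda$, it is $1$-stable.*

*(c) In every case it is $\epsilon$-stable with $\epsilon=8\sqrt{2r}\,(1+\max_G\theta_G)\lambda/(\varsigma^2h)$.*

Thus $\epsilon$ interpolates between instances that the Lasso already solves and arbitrary instances of the penalized problem.

## 4 Seeded RepLasso: A Homotopy Method with Jumps

The method has two parts. Trace follows a continuous piece of the path, and Seed finds a point on a new piece.

For stationary $\beta$ let $E(\beta)=\{j:|c_j(\beta)|=\lambda s_j(\beta)\}$. Let $b_\beta(t)$ solve the $s(\beta)$-weighted Lasso with radius $t$ on the columns $E(\beta)$. It is unique by Proposition 2 and piecewise linear in $t$ [2, 3]. By (2) it equals $\beta$ at $t=\Omega(\beta)$.

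> **Algorithm 1: Trace($\beta$, direction)**
>
> While $\beta$ is stationary:
> 1. Move along the linear segment of $b_\beta$ that leaves $\beta$ in the given direction of $t$.
> 2. Halt at the end of the segment. Halt earlier if a strict inequality in (2) becomes tight, or if two nonzero magnitudes meet in a group with $\delta_G>0$.
> 3. Replace $\beta$ by the point reached. Exit if $t$ or the multiplier has reached zero.

At most one variable enters at the start of a step. It is then the smallest nonzero entry of its group, so it keeps its weight, while the weights of the remaining zeros can only rise. Hence the interior points of a step are stationary, with common support, signs and weights. There are finitely many such patterns and $t$ is strictly monotone, so Trace terminates. On additions it updates weights as RepLasso does. Unlike RepLasso, it lowers them again after deletions.

Seed represents each group by a mixture of sparse vectors. Let $\mathcal T_G$ be the set of ordered lists $T=(j_1,j_2,\dots)$ of $\min(r,|G|)$ distinct variables in $G$. For $u$ supported on $T$, let $\Omega_T(u)=\sum_l(1+(l-1)\delta_G)|u_{j_l}|$, so that $\Omega_T(u)\ge\Omega(u)$. A *mixture* consists of a probability vector $(\pi_T)_{T\in\mathcal T_G}$ for each group, and a vector $u_T$ supported on each $T$. Its mean is $z=\sum_{G,T}\pi_Tu_T$.

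Fix $0\le\epsilon<\kappa$ and $k\le|\mathcal G|$, and put $\chi=\kappa-\epsilon$ and $\alpha=(\kappa+\epsilon)/2$. Given a center $\bar z$, a radius $R$ and a set $K$ of groups, the surrogate problem over mixtures is
$$\begin{aligned}\min\ \ &L(z)+\sum_{G}\sum_{T\in\mathcal T_G}\pi_T\Big[\lambda\Omega_T(u_T)+\frac\alpha2\|X(u_T-\bar z_G)\|^2\Big]\\ \text{s.t.}\ \ &\sum_{G\notin K}\sum_{T\in\mathcal T_G}\pi_T\|Xu_T\|\le\sqrt{2k}\,R .\end{aligned}\tag{S}$$
In the variables $(\pi_T,\pi_Tu_T)$, each summand is the perspective of a convex function. So (S) is convex, and is a second-order cone program with at most $\sum_G|G|^r$ blocks.

> **Algorithm 2: Seed($\lambda$)**
>
> Start with $\bar z=0$ and $R=\|y\|/\sqrt\kappa$. Repeat $J$ times:
> 1. Let $K$ consist of $k$ groups with the largest $\|X\bar z_G\|$.
> 2. Find a feasible mixture within $\chi^2R^2/128$ of the optimal value of (S).
> 3. Replace $\bar z$ by its mean, and multiply $R^2$ by $1-\chi/(6\kappa)$.
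>
> In each group, let $\hat z_G$ minimize $\|X(u-\bar z_G)\|$ over $u$ supported on at most $r$ variables of $G$. Choose $s$ that sorts $\hat z$. Return the solution of the $s$-weighted Lasso at $\lambda$.

**Proposition 4 (Recovery of Seeds).** *Assume B1 with $m\ge34rk/(\kappa-\epsilon)$, and that weighted Lasso solutions are unique. Let $\beta$ be a $(k,r)$-sparse, $\epsilon$-stable stationary point with multiplier $\lambda$. Then Seed($\lambda$) returns exactly $\beta$ whenever*
$$J>\frac{12\kappa}{\kappa-\epsilon}\,\log\frac{4\|y\|}{\sqrt\kappa\,\varsigma h}. \tag{5}$$

For rational data the logarithm is polynomially bounded in the input size. So Seed runs in polynomial time for fixed $r$, $\kappa$ and $\epsilon$.

*Seeded RepLasso* takes a finite grid of values of $\lambda$. It runs Trace upward from the origin, and in both directions from each Seed($\lambda$). For every $\tau$ reached, it reports the traced point of least loss. All traced points are feasible by (1), so runs with several guesses of $(k,r,\kappa,\epsilon,J)$ can safely be pooled.

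**Theorem 1 (Seeded RepLasso).** *Suppose $(X,y)$ has a joint density. With probability 1 the following holds. Let $\tau\mapsto\beta(\tau)$ be any continuous choice of global minima of (P1) on an interval $I\subseteq[0,\tau_{\max})$. Assume one of two conditions:*

*(a) $0\in I$.*

*(b) For some $\tau_0\in I$, the point $\beta(\tau_0)$ is $(k,r)$-sparse and $\epsilon$-stable with $\epsilon<\kappa$, and its multiplier is on the grid. Moreover B1 holds with $m\ge34rk/(\kappa-\epsilon)$, and $J$ satisfies (5).*

*Then Seeded RepLasso reports a global minimum of (P1) for every $\tau\in I$.*

*Proof.* In case (a) put $\tau_0=0$. In both cases Trace is started at $\beta(\tau_0)$, by Proposition 4 in case (b). It suffices to show that Trace follows $\beta(\cdot)$ throughout $I$.

Fix $\tau_1\in I$, and write $\beta^1=\beta(\tau_1)$, $s^1=s(\beta^1)$ and $E=E(\beta^1)$. We claim that
$$\beta(\tau)=b_{\beta^1}(\tau)\quad\text{for all }\tau\in I\text{ near }\tau_1. \tag{6}$$
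By Proposition 1, $\beta(\tau)$ is stationary with a continuous multiplier $\lambda(\tau)$. Strict inequalities between magnitudes persist near $\tau_1$. Hence $s_j(\beta(\tau))\ge s_j^1$ for all $j$, with equality on $S(\beta^1)$.

For $j\notin E$, continuity gives $|c_j(\beta(\tau))|<\lambda(\tau)s^1_j$, so $\beta_j(\tau)=0$ by (2). By Proposition 2, at most one element of $E$ lies outside $S(\beta^1)$, and its weight is therefore also unchanged. Thus $\beta(\tau)$ is supported on $E$ and satisfies the optimality conditions of the $s^1$-weighted Lasso on $E$, with radius $\Omega(\beta(\tau))=\tau$. Since $X_E$ has full column rank, (6) follows.

Now let $\tau_1$ be the supremum of those $\tau\in I$ for which Trace agrees with $\beta(\cdot)$ on $[\tau_0,\tau]$. If $\tau_1\in I$, they also agree at $\tau_1$ by continuity. Suppose $\tau_1<\sup I$. The point $\beta^1$ is stationary, so Trace continues.

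If a step begins at $\beta^1$, it follows $b_{\beta^1}$ by definition. If $\beta^1$ is interior to a step, the nearby points of that step are stationary with the support and weights of $\beta^1$, so they too lie on $b_{\beta^1}$. In both cases (6) extends the agreement beyond $\tau_1$, a contradiction. The downward direction is identical. ∎

If every piece of the global path satisfies (a) or (b), the whole path is recovered, jumps included. Case (a) already strengthens the guarantees of [1].

**Corollary 1.** *Suppose $(X,y)$ has a joint density. With probability 1, and without any seeds:*

*(i) If (P1) has a unique solution for each $\tau\le\bar\tau$, where $\bar\tau<\tau_{\max}$, then all these solutions are recovered.*

*(ii) If the Lasso solutions for $\lambda\ge\lambda_{\min}>0$ have at most one nonzero entry per group, then they solve (P1) and are all recovered.*

*Proof.* (i) Let $\tau_l\to\tau>0$. The vector $(\tau_l/\tau)\beta(\tau)$ is feasible at $\tau_l$, so every limit point of the bounded sequence $\beta(\tau_l)$ is optimal at $\tau$. Uniqueness then gives continuity. At zero, use $\|\beta(\tau)\|_1\le\tau$. Now apply Theorem 1(a).

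(ii) We have $\Omega\ge\|\cdot\|_1$, with equality at these solutions. They are therefore the unique solutions of (P1), and (i) applies. ∎

Part (i) drops the fixed ball and the nested supports from A0. Part (ii) gives the conclusions of Theorems 2 and 3 of [1] for our algorithm, with a density in place of their assumptions A2–A4.

The inequality $\epsilon<\kappa$ in case (b) marks the boundary of tractability.

**Theorem 2 (Sharpness).** *Fix $\kappa\in(0,1)$ and $\epsilon>\kappa$. It is NP-hard to minimize $F_\lambda$ for a given $\lambda$, or to solve (P1) for a given $\tau$. This holds even if all groups have size two, B1 holds with constant $\kappa$ for every $m$, and every minimizer is $\epsilon$-stable with $r=2$.*

## 5 Comparing Seeded RepLasso, RepLasso and Lasso

We now derive global optimality and stability from assumptions on the model. Let $S=S(\beta^*)$, $k=|S|\ge1$ and $\zeta=\operatorname{sgn}(\beta_S^*)$. The first assumption is taken from [1].

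- **A1:** Each group contains at most one element of $S$.
- **B2:** The rows of $X$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has unit diagonal. Also $\Sigma\succeq\kappa_0\Sigma_{\mathcal G}$ with $\kappa_0>0$, where $\Sigma_{\mathcal G}$ is the block diagonal part of $\Sigma$.

Call $j\notin S$ a *mate* of $i\in S$ if they share a group, and then put $d_j=(1-\Sigma_{ij}^2)^{1/2}$. Let $\Delta$ be the minimum of $|\beta_i^*|d_j$ over such pairs. Define $\gamma=\Sigma_{SS}^{-1}\zeta$ and $\mu_j=\Sigma_{jS}\gamma$.

- **B3:** There are $\Lambda$ and $0<\eta\le\min(\Lambda,1/2)$ with the following properties. In groups disjoint from $S$, $|\mu_j|\le1-2\eta$. In groups that meet $S$, $\delta_G\ge20\Lambda$ and each mate has $|\mu_j|\le1+\Lambda d_j$.

The bound on mates holds for some $\Lambda$ for every $\Sigma$. In contrast, consistent sign recovery by the Lasso requires $|\mu_j|\le1$ for all $j\notin S$ [16].

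**Theorem 3 (Signed Support Recovery).** *There is a universal constant $C$ with the following property. Assume A1, B2, B3 and*
$$n\ge C\,\frac{(1+\Lambda)^2}{\eta^2\kappa_0}\,k\log p .$$
*With probability at least $1-6/p$, for every $\lambda$ satisfying*
$$\frac{C\sigma}\eta\sqrt{\frac{\log p}n}\ \le\ \lambda\ \le\ \frac1C\min\Big\{\frac{\kappa_0\Delta}\Lambda,\ \min_{i\in S}\frac{|\beta_i^*|}{|\gamma_i|}\Big\}, \tag{7}$$
*the function $F_\lambda$ has a unique global minimizer, and it has the signed support of $\beta^*$. Seed($\lambda$) returns it when run with $r=1$, $\kappa=\kappa_0/16$, $\epsilon=\kappa/2$ and $J$ as in (5).*

The proof constructs the Lasso solution on $X_S$, shows that it is stable, and then excludes all competitors, including dense ones. By Theorem 1, one grid point in the window (7) yields the entire continuous piece of the global path through that minimizer.

The next theorem judges RepLasso by the criterion of [1, Theorem 3], which asks it to reach the true support before selecting a false variable.

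**Theorem 4 (Strict Improvement).** *Let the groups be independent pairs of standard Gaussian variables with correlation $\rho\in[15/16,1)$. Let $\beta^*$ equal $1$ on one member of each of $k$ groups and $0$ elsewhere. Suppose $k\to\infty$ and*
$$k\le n\le\frac{k\log k}{16(1-\rho)}.$$
*Then, for any $\sigma>0$, with probability tending to one:*

*(a) No Lasso solution has the signed support of $\beta^*$.*

*(b) For every $\theta$, RepLasso activates a variable outside $S$ before it has activated all of $S$.*

*(c) If (P1) has a solution with support $S$ for some $\tau<\tau_{\max}$, then A0 is false.*

## 6 Results

The following examples are analytical. We report no simulations.

**A path with a jump.** Take orthonormal $q_1,\dots,q_4$ and set
$$X_1=q_1,\quad X_2=(2q_1+2q_2+q_3)/3,\quad X_3=q_2,\quad X_4=q_4,\quad y=X_1+X_3 .$$
The groups are $\{1,2\}$ and $\{3,4\}$, with $\theta_G=1$. The vector $(1-\lambda)(1,0,1,0)$ has $c=\lambda(1,4/3,1,0)$, so it is stationary for $\lambda<1$. By Proposition 3(c) it is $O(\lambda)$-stable with $r=2$. Since $X$ is invertible, B1 holds for some $\kappa>0$ and all $m$. For small $\lambda$, identity (3) shows that this vector is the unique global minimum, and Seed finds it.

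No continuous path of global minima joins it to the origin. For small $\tau$ the minima have $|\beta_2|>|\beta_1|$, because $c(0)=(1,4/3,1,0)$. A continuous path would thus contain a nonzero point with $|\beta_1|=|\beta_2|$. Stationarity forces $\beta_1=\beta_2=0$, then $\beta_4=0$ and $\lambda=1-\beta_3<1=c_1$. This violates (2).

**Independent groups.** Let the groups be independent, with any sizes and any nonsingular internal correlations, and let $\delta_G\ge\delta>0$. Then $\kappa_0=1$, $|\gamma_i|=1$, and B3 holds with $\eta=\Lambda=\min(1/2,\delta/20)$. Theorem 3 applies, and the window (7) contains a power of two, once
$$n\ge C_\delta\Big(k+\frac{\sigma^2}{\Delta^2}\Big)\log p. \tag{8}$$
In the design of Theorem 4 we have $\Delta^2=1-\rho^2$. Taking $p=2k^2$, $\sigma=1$ and $\rho=1-1/k$, our method needs $O(k\log k)$ samples. The Lasso and RepLasso need order $k^2\log k$.

In that design the noise term of (8) is optimal up to a constant when $p$ is polynomial in $k$. Consider the $k$ models obtained by moving one coefficient of $\beta^*$ to its mate. Each has Kullback–Leibler divergence $n(1-\rho)/\sigma^2\le n\Delta^2/\sigma^2$ from the original. By Fano's inequality, any estimator fails on one of them with probability at least $1-(n\Delta^2/\sigma^2+\log2)/\log k$.

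## 7 Conclusion

Global minima of (P1) can be computed well beyond A0. Continuity alone lets a homotopy follow them, and one stable point gives access to a piece beyond a jump. Finding that point is tractable for $\epsilon<\kappa$ and NP-hard for $\epsilon>\kappa$.

Some limits remain. A piece with no stable grid point may be missed, and the case $\epsilon=\kappa$ is open. Our polynomial bound concerns Seed, while Trace inherits the exponential worst case of the Lasso path [17]. Finally, Theorem 1 allows several variables per group, but Theorem 3 retains A1 and an irrepresentable condition on the irrelevant groups.

# Supplementary Material

## A Proofs of Section 3

### A.1 Proof of Proposition 1

Let $\beta$ be a global minimum with $0<\tau<\tau_{\max}$, so that $c(\beta)\ne0$. Let $s$ sort $\beta$. By (1), $\beta$ solves the $s$-weighted Lasso with radius $\tau$. The constraint is therefore active, and for some $\lambda>0$ we have $|c_j|\le\lambda s_j$ for all $j$, with $c_j=\lambda s_j\operatorname{sgn}\beta_j$ on the support. It follows that $\lambda=c(\beta)^\top\beta/\tau$, which does not depend on $s$.

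Two equal nonzero magnitudes in a group with $\delta_G>0$ could exchange weights, contradicting these equalities. Any zero entry can be ranked first among the zeros of its group. This proves stationarity.

The formula for $\lambda$ gives continuity at positive $\tau$. For $\tau\downarrow0$, put $\lambda_0=\|c(0)\|_\infty$. Some feasible vector $\pm\tau e_j$ has loss $L(0)-\lambda_0\tau+O(\tau^2)$, whereas $L(\beta)\ge L(0)-c(0)^\top\beta$. Hence
$$\lambda_0\tau-O(\tau^2)\le c(0)^\top\beta(\tau)\le\lambda_0\tau .$$
Since $c(\beta(\tau))=c(0)+O(\tau)$, the multiplier tends to $\lambda_0$. ∎

### A.2 Proof of Proposition 2

The rank argument is similar to that of [18]. There are finitely many choices of $E$ and of the signed weights $q_j=c_j(\beta)/\lambda$, $j\in E$, so fix one. Almost surely, any $n$ or fewer columns are independent.

Suppose $|E|>n$. Then $n$ of the equations $\langle X_j,u\rangle=q_j$ determine $u=(y-X\beta)/\lambda\neq0$. A further equation puts another column in a prescribed hyperplane, which has probability zero. So $X_E$ has full column rank, and
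$$\beta_E=(X_E^\top X_E)^{-1}X_E^\top y-\lambda n(X_E^\top X_E)^{-1}q .$$
Given $X$, the first term has a density. If two coordinates of $\beta_E$ vanish for some $\lambda$, those two coordinates of the first term lie on a line determined by $X$. This also has probability zero.

Finally, all solutions of a weighted Lasso share their fitted values, and hence their set $E$ of tight variables. Full column rank of $X_E$ gives uniqueness. ∎

### A.3 Proof of Proposition 3

In (a), $\|c\|_\infty\le\lambda$ and $\Omega\ge\|\cdot\|_1$ give $\phi\le0$. For (b), apply (3) to the vector obtained by replacing $\beta_G$ with $u$.

For (c), put $d=u-\beta_G$ and $\bar s=1+\max_G\theta_G$. If $\|d\|_2<h/2$, any ranking of $G$ that sorts $u$ also sorts $\beta_G$. Its weights then satisfy $|c_j|\le\lambda s_j$, so $\phi(u)\le0$. Otherwise, use $\|c\|_\infty\le\lambda\bar s$ and the fact that $\Omega$ is $\bar s$-Lipschitz in $\ell_1$:
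$$\phi(u)=\phi(u)-\phi(\beta_G)\le2\lambda\bar s\sqrt{2r}\,\|d\|_2\le\frac{4\sqrt{2r}\,\lambda\bar s}{\varsigma^2h}\|Xd\|^2 .\qquad∎$$

## B Proofs of Section 4

The following is a group version of the sampling argument in [15].

**Lemma 1.** *Assume B1. Let $v=v_0+\sum_la_l$, where $v_0$ has at most $m_0$ nonzero entries and each $a_l$ is supported on at most $m_1$ variables of one group. If $N\ge1$ is an integer with $m_0+Nm_1\le m$, then*
$$\kappa\|v\|_{\mathcal G}^2\le\|Xv\|^2+\frac1N\Big(\sum_l\|Xa_l\|\Big)^2 .$$

*Proof.* Terms with $Xa_l=0$ affect neither side, so discard them. If none remain, apply B1. Otherwise put $\ell=\sum_l\|Xa_l\|$. Draw $N$ independent vectors, each equal to $\ell a_l/\|Xa_l\|$ with probability $\|Xa_l\|/\ell$. Let $v'$ be $v_0$ plus their average.

Then $v'$ has at most $m$ nonzero entries, $\mathbb Ev'=v$, and $\mathbb E\|Xv'\|^2\le\|Xv\|^2+\ell^2/N$. Jensen's inequality and B1 give $\kappa\|v\|_{\mathcal G}^2\le\kappa\,\mathbb E\|v'\|_{\mathcal G}^2\le\mathbb E\|Xv'\|^2$. ∎

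### B.1 Proof of Proposition 4

We show by induction that
$$\|\bar z-\beta\|_{\mathcal G}\le R. \tag{9}$$
By (2), $\langle X\beta,y-X\beta\rangle\ge0$, so $\|X\beta\|\le\|y\|$. B1 then gives (9) at the start. Now assume (9) at the beginning of a round.

**The target is feasible.** Let $P'$ be the mixture that, in each group, puts all weight on $u_T=\beta_G$, with $T$ listing its largest entries in order. Let $\mathcal A$ be the set of groups where $\beta$ is nonzero. Since $|\mathcal A|\le|K|$, we can match each $G\in\mathcal A\setminus K$ with a distinct $G'\in K\setminus\mathcal A$. Using $\|X\bar z_G\|\le\|X\bar z_{G'}\|$ and $\beta_{G'}=0$,
$$\|X\beta_G\|\le\|X(\beta-\bar z)_G\|+\|X(\beta-\bar z)_{G'}\| .$$
The sum over $G$ involves at most $2k$ distinct groups, so it is at most $\sqrt{2k}R$ by Cauchy–Schwarz. Thus $P'$ is feasible for (S).

**Comparing objectives.** Let $\Psi$ be the objective of (S), and let $P=(\pi_T,u_T)$ be the computed mixture, with mean $z$. Put
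$$v=z-\beta,\qquad V=\|v\|_{\mathcal G},\qquad W^2=\sum_{G,T}\pi_T\|X(u_T-\beta_G)\|^2 .$$
In the variables $(\pi_T,\pi_Tu_T)$, $\Psi$ is $L(z)$ plus a convex function. So for $t\in(0,1)$,
$$\Psi(P)-\frac{\chi^2R^2}{128}\le\Psi\big((1-t)P+tP'\big)\le(1-t)\Psi(P)+t\Psi(P')-\frac{t(1-t)}2\|Xv\|^2 .$$
Taking $t=\chi/8$ yields
$$\Psi(P)-\Psi(P')\le\frac\chi{16}R^2-\Big(\frac12-\frac\chi{16}\Big)\|Xv\|^2. \tag{10}$$

For a lower bound, expand $L$ at $\beta$. Using $c(\beta)^\top\beta=\lambda\Omega(\beta)$, then $\Omega_T\ge\Omega$, and then stability,
$$L(z)+\lambda\sum_{G,T}\pi_T\Omega_T(u_T)-F_\lambda(\beta)\ \ge\ \tfrac12\|Xv\|^2-\sum_{G,T}\pi_T\phi(u_T)\ \ge\ \tfrac12\|Xv\|^2-\tfrac\epsilon2W^2 .$$
By (9), we also have
$$\sum_{G,T}\pi_T\|X(u_T-\bar z_G)\|^2-\|\beta-\bar z\|_{\mathcal G}^2=W^2+2\sum_G\langle Xv_G,X(\beta-\bar z)_G\rangle\ge W^2-2VR .$$
Since $\alpha-\epsilon=\chi/2$, these give $\Psi(P)-\Psi(P')\ge\frac12\|Xv\|^2+\frac\chi4W^2-\alpha VR$. With (10),
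$$\Big(1-\frac\chi{16}\Big)\|Xv\|^2+\frac\chi4W^2\le\alpha VR+\frac\chi{16}R^2. \tag{11}$$

**Contraction.** Write $v=\sum_{G,T}\pi_T(u_T-\beta_G)$. Each term is supported on at most $2r$ variables of one group. Consider the sum of the norms $\pi_T\|X(u_T-\beta_G)\|$. The at most $2k$ groups in $K\cup\mathcal A$ contribute at most $\sqrt{2k}W$, by Cauchy–Schwarz. The other groups contribute at most $\sqrt{2k}R$, by the constraint in (S).

Apply Lemma 1 with $v_0=0$ and $N=\lceil16k/\chi\rceil$, noting that $2rN\le34rk/\chi\le m$. This gives
$$\kappa V^2\le\|Xv\|^2+\frac\chi4(W^2+R^2).$$
Multiply by $1-\chi/16$, and use (11), $\kappa\le1$ and $\alpha=\kappa-\chi/2$:
$$\Big(\kappa-\frac\chi{16}\Big)V^2\le\alpha VR+\frac{5\chi}{16}R^2\le\Big(\frac\kappa2-\frac\chi4\Big)(V^2+R^2)+\frac{5\chi}{16}R^2 .$$
Since $\chi\le\kappa$, it follows that
$$V^2\le\frac{8\kappa+\chi}{8\kappa+3\chi}R^2\le\Big(1-\frac\chi{6\kappa}\Big)R^2 .$$
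This proves (9) for the next round.

**Exact recovery.** By (5), the final radius satisfies $R<\varsigma h/4$. The vector $\beta_G$ is a candidate in the definition of $\hat z_G$, so $\|X(\hat z-\beta)_G\|\le2R$. Hence $\|\hat z-\beta\|_\infty<h/2$.

Any $s$ that sorts $\hat z$ therefore sorts $\beta$. Such an $s$ satisfies $s\ge s(\beta)$, with equality on $S(\beta)$. By (2), $\beta$ solves the $s$-weighted Lasso at $\lambda$, and by uniqueness it is the output. ∎

### B.2 Proof of Theorem 2

We reduce from Max-Cut. Fix a rational $\kappa'\in(\kappa,\min(\epsilon,1))$, an integer $q\ge2$ and a number $\xi>0$ such that
$$\frac{\kappa'}{1+\xi}\ge\kappa,\qquad(1+\xi)\,\kappa'\frac q{q-1}\le\epsilon .$$
Let $Q=\kappa'I+(1-\kappa')\mathbf 1\mathbf 1^\top\in\mathbb R^{q\times q}$.

**Construction.** Given a graph on $N$ vertices, use $q$ layers of $2N$ variables. Each layer has one group of size two for each vertex. Set $\theta_G=1$ in the first layer and $\theta_G=0$ elsewhere. Let $f_a$ be the difference of the two coordinate vectors of vertex $a$ in the first layer. Define
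$$H_0=Q\otimes I_{2N},\qquad H^{-1}=H_0^{-1}+\iota^2\sum_{\text{edges }ab}(f_a-f_b)(f_a-f_b)^\top .$$
Choose a rational $\iota>0$ of inverse polynomial size so that $H_0/(1+\xi)\preceq H\preceq H_0$.

The fixed rational matrix $Q^{-1}$ has a rational Gram factorization, by the $LDL^\top$ decomposition and the four-square theorem. Hence $H^{-1}=M^\top M$ for a rational $M$ of polynomial size. Pad $M$ with zero rows until their number $n$ is a square. Put $X=\sqrt nMH$ and $y=X\mathbf 1$, so that $X^\top X/n=H$.

For $d$ supported in one group,
$$\|d\|_2^2/(1+\xi)\le\|Xd\|^2\le\|d\|_2^2 .$$
Since also $H\succeq\kappa I$, B1 holds for every $m$.

**Minimizers give maximum cuts.** Choose a rational $0<\lambda\le\kappa'/24$ of inverse polynomial size so that, for all $s\in\mathcal S$, every entry of $\beta^s=\mathbf 1-\lambda H^{-1}s$ is at least $1/2$. Then $\beta^s$ is the unique solution of the $s$-weighted Lasso, with objective value
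$$\lambda s^\top\mathbf 1-\tfrac12\lambda^2s^\top H^{-1}s .$$
Neither $s^\top\mathbf 1$ nor $s^\top H_0^{-1}s$ depends on $s$. The signs $f_a^\top s=\pm1$ range over all cuts, and $s^\top H^{-1}s$ is a constant plus $4\iota^2$ times the cut size. By (1), sorting any minimizer of $F_\lambda$ gives a maximum cut.

For (P1), take $\tau=\Omega(\mathbf 1)-t$ with $t>0$ of sufficiently small inverse polynomial size. The $s$-weighted solution is $\beta^s$ at $\lambda=t/(s^\top H^{-1}s)$, and its loss is $t^2/(2s^\top H^{-1}s)$. The same weight vectors are optimal, so the solutions of (P1) minimize $F_\lambda$ for a $\lambda$ as small as required above.

**Minimizers are stable.** Let $\beta$ minimize $F_\lambda$. It is stationary by Proposition 1. Outside the first layer, $\phi(u)=\lambda(\mathbf 1^\top u-\|u\|_1)\le0$, with equality for $u\ge0$. For a group $G$ in the first layer, put $d=u-\beta_G$.

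If $\|d\|_2>1/2$, then $\phi(u)\le4\lambda\|d\|_1\le12\lambda\|d\|_2^2\le\frac{\kappa'}2\|d\|_2^2$.

If $\|d\|_2\le1/2$, let $v$ equal $d$ on $G$ and $-d/(q-1)$ on the corresponding group of every other layer. The entries of $\beta+v$ in those layers are nonnegative. Optimality and (3) give
$$\phi(u)\le\tfrac12v^\top Hv\le\tfrac12v^\top H_0v=\frac{\kappa'}2\,\frac q{q-1}\|d\|_2^2 .$$
In both cases $\phi(u)\le\frac\epsilon2\|Xd\|^2$. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 3

We may assume that the window (7) is nonempty. Note that $\kappa_0\le1$ and $\Delta\le\min_{i\in S}|\beta_i^*|$. Throughout, $C$ is sufficiently large.

**The design.** Put $m=\lceil2^{15}\Lambda^2k/(\eta^2\kappa_0)\rceil$. For $l\le n$, the singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [19]. Take $t=\sqrt n/4$ and a union bound over supports. Except with probability $2/p$, we have $\|w\|\le2\sigma$ and
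$$\tfrac12\|\Sigma^{1/2}v\|_2\le\|Xv\|\le2\|\Sigma^{1/2}v\|_2\quad\text{whenever }|S(v)|\le m. \tag{12}$$
So $\|X_j\|\le2$ for all $j$, and B1 holds with $\kappa=\kappa_0/16$ and $m\ge68k/\kappa$. By A1 and B2, $\Sigma_{SS}\succeq\kappa_0I$, and hence $H:=X_S^\top X_S/n\succeq\kappa_0I/4$.

Put $\xi=2\sqrt{\log p/n}$ and $\hat\gamma=H^{-1}\zeta$. Then
$$\xi\|X_S\hat\gamma\|\le\xi\sqrt{4k/\kappa_0}\le\eta/4, \tag{13}$$
and the same bound holds with any subset in place of $S$.

A centered Gaussian exceeds $2\sqrt{\log p}$ standard deviations in absolute value with probability at most $2/p^2$. We apply this below to $2p$ conditionally Gaussian variables, none of which depends on $\lambda$. The total failure probability is thus at most $6/p$.

**The candidate.** Let $\tilde\beta$ be the least squares fit on $S$, with residual $\tilde w$, so that $\|\tilde w\|\le2\sigma$. Define $\beta^\circ_S=\tilde\beta_S-\lambda\hat\gamma$ and $\beta^\circ_{S^c}=0$. Conditioning on $X$ and using (7),
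$$|\tilde\beta_i-\beta_i^*|\le2\sigma\xi/\sqrt{\kappa_0}\le|\beta_i^*|/4\qquad(i\in S).$$

To bound $\hat\gamma_i$, put $S'=S\setminus\{i\}$ and $\gamma'=H_{S'S'}^{-1}\zeta_{S'}$. Write $X_i=X_{S'}a+Z_i$, where $Z_i\sim\mathcal N(0,\sigma_i^2I)$ is independent of $X_{S'}$ and $\sigma_i^2\ge\kappa_0$. Block inversion gives
$$\gamma_i=\frac{\zeta_i-a^\top\zeta_{S'}}{\sigma_i^2},\qquad\hat\gamma_i=\frac{\sigma_i^2\gamma_i-\langle Z_i,X_{S'}\gamma'\rangle}{\operatorname{dist}(X_i,\operatorname{span}X_{S'})^2}.$$
The last denominator is at least $\sigma_i^2/4$ by (12). The inner product is at most $\eta\sigma_i/4$ in absolute value by (13). So $|\hat\gamma_i|\le4|\gamma_i|+\eta/\sqrt{\kappa_0}$, and (7) gives $\lambda|\hat\gamma_i|\le|\beta_i^*|/4$. Therefore $\beta^\circ$ has the signs of $\beta^*$, and $|\beta_i^\circ|\ge|\beta_i^*|/2$.

**Stationarity.** The residual of $\beta^\circ$ is $\tilde w+\lambda X_S\hat\gamma$, so $c=c(\beta^\circ)$ satisfies $c_S=\lambda\zeta$. For $j\notin S$ write $X_j=X_S\Sigma_{SS}^{-1}\Sigma_{Sj}+Z_j$, where $Z_j\sim\mathcal N(0,\sigma_j^2I)$ is independent of $(X_S,w)$. Here $\sigma_j\le1$, and $\sigma_j\le d_j$ for mates. By (7) and (13),
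$$|c_j-\lambda\mu_j|\le|\langle Z_j,\tilde w\rangle|+\lambda|\langle Z_j,X_S\hat\gamma\rangle|\le\sigma_j(2\sigma\xi+\lambda\eta/4)\le\eta\lambda\sigma_j .$$
By B3,
$$|c_j|\le\lambda(1-\eta)\ \text{ in groups disjoint from }S,\qquad|c_j|\le\lambda(1+2\Lambda d_j)\ \text{ for mates}. \tag{14}$$
Since $\delta_G\ge2\Lambda$ in groups that meet $S$, $\beta^\circ$ is stationary.

**Stability.** If $j$ is not a mate, then $\phi(ue_j)\le0$ for all real $u$. Let $j$ be a mate of $i$, and put $a=\|uX_j-\beta_i^\circ X_i\|$. By (12), $a\ge\frac12d_j\max(|u|,|\beta_i^\circ|)$. With (14), this gives
$$a\ge\Delta/4,\qquad\phi(ue_j)\le2\Lambda\lambda d_j|u|\le4\Lambda\lambda a. \tag{15}$$
Hence $\phi(ue_j)\le16\Lambda\lambda a^2/\Delta\le\kappa a^2/4$ by (7). So $\beta^\circ$ is $(\kappa/2)$-stable with $r=1$, and Seed returns it by Propositions 2 and 4.

**Global optimality.** Suppose $F_\lambda(\beta)\le F_\lambda(\beta^\circ)$, and put $v=\beta-\beta^\circ$ and $V=\|v\|_{\mathcal G}$. In each group that meets $S$, choose an entry of $\beta$ of largest magnitude and call it the leader. Let $t$ be $\beta$ with the leaders set to zero.

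If $G$ is disjoint from $S$, then $\phi(\beta_G)\le-\eta\lambda\|t_G\|_1$ by (14). If $G$ contains $i\in S$ and has leader $j$, then
$$\phi(\beta_G)\le\phi(\beta_je_j)-\lambda(\delta_G-2\Lambda)\|t_G\|_1 .$$
When $j=i$, the first term on the right is nonpositive. When $j\ne i$, use (15) with $u=\beta_j$, noting that $a\le\|Xv_G\|+2\|t_G\|_1$. There are two cases.

- If $\|Xv_G\|<a/2$, then $a\le4\|t_G\|_1$, so $\phi(\beta_je_j)\le16\Lambda\lambda\|t_G\|_1$.
- Otherwise $\|Xv_G\|\ge\Delta/8$ and $\phi(\beta_je_j)\le8\Lambda\lambda\|Xv_G\|$.

Let $A$ be the sum of $\|Xv_G\|$ over groups of the second kind. Then $A\le8V^2/\Delta$ and $A\le\sqrt kV$. Since $\delta_G\ge18\Lambda+\eta$ in groups that meet $S$, identity (3) gives
$$\tfrac12\|Xv\|^2+\eta\lambda\|t\|_1\le8\Lambda\lambda A. \tag{16}$$
Thus $\|Xv\|^2\le128\Lambda\lambda V^2/\Delta$ and $\|t\|_1\le8(\Lambda/\eta)\sqrt kV$.

The vector $v-t$ has at most $2k$ nonzero entries. Apply Lemma 1 with $v_0=v-t$, the terms $t_je_j$, and $N=m-2k$:
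$$\kappa V^2\le\|Xv\|^2+\frac{4\|t\|_1^2}N\le\Big(\frac{128\Lambda\lambda}\Delta+\frac{256\Lambda^2k}{\eta^2N}\Big)V^2\le\frac\kappa2V^2 .$$
So $V=0$, and (16) gives $t=0$ and $Xv=0$. Now $v$ has at most $2k$ nonzero entries, so (12) and $\Sigma\succ0$ force $v=0$. ∎

### C.2 Proof of Theorem 4

Write the mate of $i\in S$ as $X_j=\rho X_i+\sqrt{1-\rho^2}\,Z_i$. The $Z_i$ are independent standard Gaussian vectors, independent of $(X_S,w)$. Let $p_k=\mathbb P(\mathcal N(0,1)>\sqrt{\log k})$, and note that $kp_k\to\infty$.

**(a)** A Lasso solution with the correct signed support has residual $\tilde w+\lambda X_S\hat\gamma$, in the notation of C.1. Since $\langle X_S\mathbf 1,X_S\hat\gamma\rangle=k$, with probability tending to one
$$\|X_S\hat\gamma\|\ge k/\|X_S\mathbf 1\|\ge\sqrt k/2 .$$
Condition on such $(X_S,w)$. The mate of $i$ has $c_j>\lambda$ for every $\lambda>0$ if
$$\langle Z_i,\tilde w\rangle\ge0\quad\text{and}\quad\sqrt{1-\rho^2}\,\langle Z_i,X_S\hat\gamma\rangle>1-\rho .$$
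These two events are independent, because $\tilde w\perp X_S\hat\gamma$. The first has probability at least $1/2$. The second has probability at least $p_k$, because $2\sqrt{(1-\rho)n/k}\le\sqrt{\log k}$. So, except with probability $(1-p_k/2)^k\to0$, some mate violates the Lasso optimality conditions for all $\lambda$.

**(b)** Let $e(\lambda)$ be the residual of the Lasso on $X_S$ alone. Let $\lambda_i$ be the largest $\lambda$ with $|\langle X_i,e(\lambda)\rangle|=\lambda$. It is almost surely positive, since $n\ge k$ and the least squares coefficients are nonzero.

By Lasso duality, $u_t=t\,e(1/t)$ minimizes $\frac12\|u\|^2-t\langle u,y\rangle$ over the set $\{u:|\langle X_i,u\rangle|\le1,\ i\in S\}$. For $t<t'$, adding the two optimality inequalities gives $\langle u_{t'}-u_t,y\rangle\ge0$. Optimality of $u_t$ then gives $\|u_{t'}\|\ge\|u_t\|$. So $\lambda/\|e(\lambda)\|$ is nondecreasing in $\lambda$, and
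$$\frac{\lambda_i}{\|e(\lambda_i)\|}\le\max_{l\in S}\frac{|\langle X_l,y\rangle|}{\|y\|}.$$
Each $X_l-y/(k+\sigma^2)$ is a centered Gaussian vector independent of $y$, with independent entries of variance at most one. With probability tending to one, $\|y\|\le2\sqrt{k+\sigma^2}$ and the maximum above is at most $2/\sqrt k+2\sqrt{\log k/n}$.

Condition on such $(X_S,w)$. The event $|\langle X_j,e(\lambda_i)\rangle|>\lambda_i$, for the mate $j$ of $i$, contains the event that a standard Gaussian exceeds
$$\sqrt{\frac{1-\rho}{1+\rho}}\ \frac{\sqrt n\,\lambda_i}{\|e(\lambda_i)\|}\le\sqrt{1-\rho}\,\Big(2\sqrt{n/k}+2\sqrt{\log k}\Big)\le\sqrt{\log k}.$$
These events are conditionally independent over $i$. Except with probability $(1-p_k)^k\to0$,
$$|\langle X_j,e(\lambda_i)\rangle|>\lambda_i\quad\text{for some }i\in S\text{ and its mate }j. \tag{17}$$

Suppose RepLasso activates all of $S$ before any other variable. Until then the weights on $S$ equal one, so it follows the Lasso path on $X_S$. It first activates $i$ at $\lambda_i$. Just before that, the mate is inactive and has weight one, so $|\langle X_j,e(\lambda_i)\rangle|\le\lambda_i$. This contradicts (17).

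**(c)** Suppose A0 holds and some solution has support $S$. All solutions with smaller $\tau$ are then supported in $S$, where $\Omega=\|\cdot\|_1$. They form the Lasso path on $X_S$ and pass through every $\lambda_i$. At $\lambda_i$ both coefficients in the group of $i$ vanish, so the mate has weight one. Proposition 1 gives $|\langle X_j,e(\lambda_i)\rangle|\le\lambda_i$, which again contradicts (17). ∎
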